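# On when experiments can refute the mediation formula, cross-world independence, and individual-level isolation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The assumptions that give an identified indirect effect a mediational interpretation are widely regarded as untestable. This article determines when that view is correct. We consider finite-valued variables on an acyclic directed mixed graph, single-world assumptions imposed on the measured variables only, and experiments that may set any variable after recording its natural value. The main theorem concerns natural and path-specific effects of a binary exposure that are identified by the edge g-formula. Experimental results can satisfy every single-world assumption and still prove the formula wrong only if a structure called a bridge joins two children of the exposure that receive different exposure levels. This condition is also sufficient when the other variables have at least 32 levels, and it can be checked in polynomial time. Without that restriction on levels, we characterize the graphs in which cross-world independence, individual-level exclusion, and the isolation assumptions of separable effects have testable consequences beyond their single-world or population-level versions. If only the outcome and its ancestors are measured, an identified formula can never be refuted, and isolation is falsifiable exactly when the separable indirect effect is not identified. Measuring variables that do not cause the outcome can remove this trade-off.

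# 1. INTRODUCTION

Causal mediation analysis asks how much of the effect of an exposure $A$ on an outcome $Y$ passes through a mediator $M$. The natural indirect effect (NIE) [1, 2] is the usual measure, and the mediation formula identifies it under an independence between counterfactuals from different worlds. The interventional indirect effect (IIE) [3] and the separable indirect effect (SIE) [4, 5] were developed to avoid that assumption.

Miles [6] showed that the IIE can be nonzero when no individual has a mediated effect, so that it fails the mediation null criterion. Chen and Lin [7] proved the same for the SIE under its experimentally verifiable assumptions. They showed that individual-level isolation restores the criterion, and they concluded that mediational interpretability must be traded against falsifiability. Behind this conclusion is a common argument [4, 6, 8]: two conflicting counterfactuals are never observed together, so an assumption relating them cannot be tested. However, two worlds can share variables, and these variables restrict the ways in which the worlds can be joined.

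Several earlier results bear on this point. Bounds on natural effects are available without cross-world independence [4, 9]. Yu, Ge, and Elwert [10] test whether natural and interventional effects differ, using a contrast that vanishes under the single-world assumptions of the mediation formula. Nabi and Benkeser [11] express natural effects as single-world quantities when a baseline marker equals a counterfactual mediator. In the study of Bell inequalities, individual-level exclusion is known to be stronger than population-level exclusion [12-14], and independent hidden sources impose further constraints [15]. Such inequalities have been extended to interventional data [16], and Evans [17] determined which hidden-variable graphs impose inequality constraints. To our knowledge, no earlier work characterizes the graphs in which experiments can refute a cross-world assumption, or the formula derived from it, while the single-world assumptions remain intact.

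This study addresses three questions: (a) When can an experiment refute the identifying formula of a natural or path-specific effect? (b) When can it refute cross-world independence? (c) When can it refute the isolation assumptions of the SIE? Section 2 introduces the causal models and answers (a) and (b). Theorem 1, which answers (a), is the main result. Section 3 answers (c), Section 4 combines the criteria for practical use, and Section 5 discusses their limits. Complete proofs are given in the Supplementary Material at the end of the article.

# 2. FALSIFIABILITY FOR NATURAL AND PATH-SPECIFIC EFFECTS

## 2.1 Notations and review of graphical causal models

Let $G$ be an acyclic directed mixed graph (ADMG) on a finite set $\mathcal V$ of measured variables. Directed edges represent possible direct effects, and bidirected edges represent possible unmeasured confounding. Each variable $v$ has a finite set $\Omega_v$ of at least two levels. We write $\mathrm{pa}(v)$ for its parents and $\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v)$.

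The words *adjacent* and *connected* always refer to bidirected edges, and the *districts* of a set are its connected components. Two sets *touch* if they intersect or are adjacent. Otherwise they are *apart*.

For an assignment $x$ of all variables, let $F_v(x)$ be the natural value of $v$, that is, the value it would take just before being set if all variables were set according to $x$. In the basic mediation graph, which has edges $A\to M\to Y$ and $A\to Y$, we have $F_M(x)=M(a)$ and $F_Y(x)=Y(a,m)$. We write $F_v$ for the whole response function and $F_S=(F_v)_{v\in S}$.

**Assumption 1. (Individual-level exclusion)** $F_v(x)$ depends on $x$ only through $x_{\mathrm{pa}(v)}$.

**Assumption 2. (Single-world independence)** $F_S(x)\perp\!\!\!\perp F_T(x)$ for every $x$, whenever $S$ and $T$ are apart.

**Assumption 3. (Cross-world independence)** $F_S\perp\!\!\!\perp F_T$ whenever $S$ and $T$ are apart.

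Assumptions 1 and 2 define the finest fully randomized causally interpretable structured tree graph (FFRCISTG) model [18, 19]. Assumptions 1 and 3 define the nonparametric structural equation model with independent errors (NPSEM-IE) [20]. As in Zhao [21], the models are defined directly on the ADMG. One could instead assume an FFRCISTG on a directed acyclic graph (DAG) that includes hidden variables. That stronger model has the same experimental consequences as the NPSEM-IE on the same DAG, so the refutations in this section refute it as well.

Let $P_x$ be the law of $F_{\mathcal V}(x)$, with coordinates denoted by $V_v$. We call $P=(P_x)_x$ the *experimental law*. It determines the result of every experiment that records natural values and assigns levels sequentially, because the probability of natural values $n$ and assignments $x$ is $P_x(n)$ times a known design probability.

**Definition (falsifiability).** *A statement is falsifiable within a model if the model allows an experimental law $P$ such that the statement is false under every counterfactual law in the model that generates $P$.*

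Thus a falsifiable statement rules out an experimental result that the model itself permits.

## 2.2 Review of nested counterfactuals and their identification

Let $A$ be a binary exposure with no parents and no bidirected edges. If the exposure is not randomized, its natural value is kept as a separate childless variable that inherits those edges. Let $R$ consist of $Y$ and its ancestors other than $A$. The variables outside $R\cup\{A\}$ are called *bystanders*.

Give each child $v\in R$ of $A$ a label $a_v\in\{0,1\}$, and call it a *0-child* or a *1-child* accordingly. Define nested counterfactuals recursively by

$$V_v^*=F_v\big(a_v,V^*_{\mathrm{pa}(v)\setminus\{A\}}\big),\qquad v\in R,$$

where $a_v$ is irrelevant if $v$ is not a child of $A$. Write $Y^*=V_Y^*$. In the basic graph, the labels $a_M=0$ and $a_Y=1$ give $Y^*=Y(1,M(0))$, so that $\mathrm{NIE}=E\{Y(1)\}-E(Y^*)$. With an intermediate confounder $L$, the definition covers the joint-mediator and path-specific effects of VanderWeele, Vansteelandt, and Robins [3].

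A district of $R$ is *recanting* if it contains both a 0-child and a 1-child [22]. Suppose that there is none. Let $a_D$ be the common label in district $D$, chosen arbitrarily if $D$ contains no child of $A$. The edge g-formula [22, 23] is

**Formula 1.**
$$\psi(y)=\sum_{z\in\Omega_R:\ z_Y=y}\ \prod_{D\text{ a district of }R}P_{(a_D,z)}(V_D=z_D).$$

The assignments of bystanders do not affect its terms. Since $V_R^*=z$ exactly when $F_D(a_D,z)=z_D$ for all $D$, the law of $Y^*$ is $\psi$ whenever the $F_D$ are independent, as they are under the NPSEM-IE. In the basic graph, Formula 1 is the mediation formula.

## 2.3 Can an experiment refute the mediation formula?

Add to the basic graph a binary baseline variable $W$ with $M\leftrightarrow W\leftrightarrow Y$. Consider four equally common types of individual,

$$\big(W,M(0),M(1),Y(1,1)\big)=(1,1,1,1),\ (0,0,1,0),\ (0,0,0,1),\ (0,0,0,0),$$

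with all other $Y(a,m)$ equal to zero. The FFRCISTG holds because $M(1)\perp\!\!\!\perp Y(1,1)$. The mediation formula gives an indirect effect of $(\tfrac12-\tfrac14)\cdot\tfrac12=\tfrac18$.

An ordinary two-arm trial that records $W$ contradicts this value. Under Assumption 2, the trial shows that $Y(0,m)=Y(1,0)=0$ for everyone. It also shows that anyone with $M(0)\ne M(1)$ has $W=0$ and $M(1)=1$, and therefore $Y(1,1)=0$. Hence the trial proves that no individual has a mediated effect. Here $W$ reveals a cross-world confounder of the kind constructed in [4, 8], and it is a marker in the sense of [11]. The next definition captures every way in which such a refutation can arise.

**Definition (bridge).** *Let $K\subseteq\mathcal V\setminus\{A\}$ be nonempty and connected. A cap of $K$ is a nonempty set $U\subseteq K$ such that*
$$\{A\}\cup\mathrm{pa}(K\setminus U)\subseteq\mathrm{pa}(w)\quad\text{for every }w\in U.$$
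*The set $K$ is a bridge if it has no cap.*

A connected set containing no child of $A$ is always a bridge, and a set consisting only of children of $A$ never is.

> **Theorem 1.** *Consider finite-valued variables on an ADMG, a binary exposure, and labels for which $R$ has no recanting district.*
>
> *(a) If no bridge touches both a 0-child and a 1-child, then Formula 1 is not falsifiable within the FFRCISTG. Every experimental law of that model is generated by an FFRCISTG law under which $Y^*$ has law $\psi$.*
>
> *(b) If some bridge touches both, and every variable other than $A$ has at least 32 levels, then Formula 1 is falsifiable within the FFRCISTG. There are an experimental law of that model and a set $B\subseteq\Omega_Y$ such that $\psi(B)=1/2$, whereas $\Pr(Y^*\in B)=0$ under every FFRCISTG law that generates it.*
>
> *(c) The existence of such a bridge can be decided in time polynomial in the size of the graph.*

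The proof is provided in Supplementary Material B, where we also show that refutation persists for strictly positive laws. Intuitively, the members of a cap respond to the exposure and to every assignment that the rest of the set responds to. They can therefore be generated afresh in each exposure arm, and they force no additional link between the arms. In a bridge this is impossible, and identities observed in several different experiments can be chained to force an equality between the two worlds.

> **Corollary 1.** *In the setting of Theorem 1, Formula 1 is not falsifiable within the FFRCISTG if $G$ is a DAG or if there are no bystanders.*

In a DAG, a connected set touches only one vertex. Without bystanders, a bridge touching both kinds of child would create a recanting district. The usual claim of untestability is therefore correct in these two cases.

## 2.4 Can an experiment refute cross-world independence?

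The NPSEM-IE asserts more than any one formula requires. Its falsifiability has a simpler criterion, which needs no designated exposure and no restriction on the numbers of levels.

> **Theorem 2.** *For finite-valued variables on any ADMG, Assumption 3 is falsifiable within the FFRCISTG if and only if there is a path $u\leftrightarrow w\leftrightarrow v$ such that $u$ and $v$ are not adjacent and $\mathrm{pa}(u)\not\subseteq\mathrm{pa}(w)$.*

The proof is provided in Supplementary Material C. When such a path exists, two experimental arms suffice. Let $x$ and $x'$ differ only at a member of $\mathrm{pa}(u)\setminus\mathrm{pa}(w)$, dichotomize the three variables in any way, and let $\oplus$ denote addition modulo 2. The NPSEM-IE implies

**Formula 2.**
$$P_x(V_u\ne V_w)+P_{x'}(V_u\ne V_w\oplus V_v)\ \ge\ \min\{P_{x'}(V_v=0),\,P_{x'}(V_v=1)\}.$$

The FFRCISTG allows the left side to be $0$ while the right side is $1/2$. The result also applies outside mediation. In the M-bias graph, with treatment $v$, outcome $u$, and covariate $w$, the joint ignorability of the two potential outcomes can be refuted even though each one is ignorable.

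# 3. FALSIFIABILITY FOR SEPARABLE EFFECTS

## 3.1 Population-level and individual-level exclusion

The verifiable version of the separable effect method reads a missing edge as a statement about distributions [5, 7].

**Assumption 4. (Population-level exclusion)** For every $S$, the law of $F_S(x)$ depends on $x$ only through $x_{\mathrm{pa}(S)}$.

Fix a time order compatible with $G$. The *population FFRCISTG* consists of Assumptions 2 and 4, together with the requirement that $F_v(x)$ depend only on earlier assignments.

> **Theorem 3.** *For finite-valued variables on any ADMG, Assumption 1 is falsifiable within the population FFRCISTG if and only if some nonempty connected set $K$ has no member $w$ with $\mathrm{pa}(w)=\mathrm{pa}(K)$.*

The proof is provided in Supplementary Material D. The refuting law is a many-variable version of the example of Popescu and Rohrlich [13]. The theorem shows that every graph in which the two models differ experimentally admits such an example.

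## 3.2 The relationship between identification of the SIE and falsifiability of isolation

Now let the exposure consist of two binary components $(A_Y,A_M)$. Allocate each child of $A$, including any bystander, to exactly one component, and call the resulting graph $G^{\mathrm{sep}}$. For a numerical outcome,

$$\mathrm{SIE}=E\{Y(a_Y=1,a_M=1)\}-E\{Y(a_Y=1,a_M=0)\}.$$

The *dismissible model* is the FFRCISTG for $G$ with this four-level exposure, together with Assumption 4 for $G^{\mathrm{sep}}$. *Isolation* is Assumption 1 for $G^{\mathrm{sep}}$. In the basic graph, these give the dismissible component conditions in distributional form and the individual-level isolation assumptions, respectively [5, 7, 24]. Under isolation, $Y(a_Y,a_M)$ is a nested counterfactual of Section 2.2, which is what gives the SIE its mediational interpretation in the basic graph.

> **Theorem 4.** *Consider finite-valued variables on an ADMG, with each child of the exposure allocated to one component.*
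>
> *(a) Isolation is falsifiable within the dismissible model if and only if some district of $\mathcal V$ contains children of both components.*
>
> *(b) In the dismissible model, with or without isolation, the SIE is identified by the experiments having $A_Y=A_M$ if and only if no district of $R$ contains children of both components.*
>
> *Consequently, if there are no bystanders, isolation is falsifiable exactly when the SIE is not identified.*

The proof is provided in Supplementary Material D. Part (b) is the recanting district criterion [5, 22], which we reprove for the present models. The test in part (a) is the inequality of Clauser, Horne, Shimony, and Holt [12]. If $\Sigma$ is the parity of any set of dichotomized variables, and the other assignments $z$ are held fixed, isolation implies

**Formula 3.**
$$\sum_{a_Y,a_M\in\{0,1\}}P_{(a_Y,a_M,z)}(\Sigma\ne a_Ya_M)\ \ge\ 1.$$

Theorem 4 gives an exact form to the trade-off described by Chen and Lin [7], and it also shows how to avoid it. Identification depends on the districts of $R$, whereas falsifiability depends on the districts of the whole graph. Bystanders can join the latter without changing the former.

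# 4. INTEGRATED FRAMEWORK FOR PRACTICAL ANALYSIS

The criteria can be applied when a study is designed.

1. Draw the ADMG of all measured variables, including those that do not cause the outcome.
2. Check that $R$ has no recanting district, so that Formula 1 applies.
3. Starting from $\mathcal V\setminus\{A\}$, split the current set into districts and delete a cap from any district that has one. Repeat until only bridges remain.
4. Check whether a remaining bridge touches both a 0-child and a 1-child. If none does, no experiment on these variables can refute Formula 1 without also refuting the FFRCISTG.

Table 1 applies the theorems to extensions of the basic graph. Rows 5 and 6 show why the parents of bystanders matter. An auxiliary randomization $Z$ makes the formula falsifiable, although $Z$ and its only child are jointly independent of $(A,M,Y)$.

| | Addition to the basic graph | No recanting district | Formula 1 falsifiable | NPSEM-IE falsifiable | Isolation falsifiable |
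|---|---|---|---|---|---|
| 1 | None | Yes | No | No | No |
| 2 | $M\leftrightarrow Y$ | No | Not applicable | No | Yes |
| 3 | $M\leftrightarrow W\leftrightarrow Y$ | Yes | Yes | Yes | Yes |
| 4 | Row 3 and $A\to W$ | Yes | No | Yes | Yes |
| 5 | Row 4 and $W\leftrightarrow W'$ | Yes | No | Yes | Yes |
| 6 | Row 5 and $Z\to W'$ | Yes | Yes | Yes | Yes |

**Table 1.** Identification and falsifiability for $a_M=0$ and $a_Y=1$. For Formula 1, row 3 holds with binary variables, and row 6 uses the condition on levels in Theorem 1(b).

As an illustration, consider prenatal care ($A$), smoking ($L$), preeclampsia ($M$), and preterm birth ($Y$) [3, 7]. If the graph is a DAG, the formulas for the path-specific effects cannot be refuted. Suppose instead that the care a woman would choose for herself shares unmeasured causes with smoking and, separately, with preterm birth. Her preference is then a bridge touching $L$ and $Y$. A trial that records the preference before randomizing care could refute Formula 1 for $a_L=0$ and $a_Y=1$. Binary variables suffice here, by the example of Section 2.3 with $L$ in the role of the mediator and with $M$ having no effect.

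# 5. DISCUSSION

This article characterizes when the assumptions behind natural and separable effects have experimental content of their own. The trade-off between identification and falsifiability holds when only the outcome and its ancestors are measured. It can fail when bystanders are measured, which gives a reason to record variables that an identification argument would discard.

The results have several limitations. First, falsifiability means that some experimental result would refute a statement. It does not mean that every violation is detectable or that passing a test verifies the statement. Second, the impossibility results hold for any smaller class of experiments, but a refutation may require interventions that are impractical. Third, we have not determined whether the bridge condition is sufficient for binary variables in every graph, and we have not treated continuous variables. Finally, Formula 1 does not identify the NIE in the presence of an intermediate confounder, so Theorem 1 covers only the joint-mediator and path-specific effects in that setting. Criteria for restricted sets of interventions, and efficient tests for a given bridge, are directions for future research.

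# REFERENCES

1. Robins JM, Greenland S. Identifiability and exchangeability for direct and indirect effects. Epidemiology. 1992;3(2):143-55.
2. Pearl J. Direct and indirect effects. Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence; 2001.
3. VanderWeele TJ, Vansteelandt S, Robins JM. Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. Epidemiology. 2014;25(2):300-6.
4. Robins JM, Richardson TS. Alternative graphical causal models and the identification of direct effects. In: Causality and Psychopathology. Oxford University Press; 2010. p. 103-58.
5. Robins JM, Richardson TS, Shpitser I. An interventionist approach to mediation analysis. In: Probabilistic and Causal Inference: The Works of Judea Pearl. ACM; 2022. p. 713-64.
6. Miles CH. On the causal interpretation of randomised interventional indirect effects. Journal of the Royal Statistical Society Series B. 2023;85(4):1154-72.
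7. Chen YL, Lin SH. On relation between separable indirect effect, natural indirect effect, and interventional indirect effect. arXiv:2507.03879; 2025.
8. Andrews RM, Didelez V. Insights into the cross-world independence assumption of causal mediation analysis. Epidemiology. 2021;32(2):209-19.
9. Breum MS, Didelez V, Gabriel EE, Sachs MC. Bounds for causal mediation effects. arXiv:2512.11549; 2025.
10. Yu A, Ge L, Elwert F. When do natural mediation effects differ from their randomized interventional analogues: test and theory. arXiv:2407.02671; 2024.
11. Nabi R, Benkeser D. Formulating cross-world mediation estimands through single-world mixtures. arXiv:2609.27075; 2026.
12. Clauser JF, Horne MA, Shimony A, Holt RA. Proposed experiment to test local hidden-variable theories. Physical Review Letters. 1969;23(15):880-4.
13. Popescu S, Rohrlich D. Quantum nonlocality as an axiom. Foundations of Physics. 1994;24(3):379-85.
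14. Robins JM, VanderWeele TJ, Gill RD. A proof of Bell's inequality in quantum mechanics using causal interactions. Scandinavian Journal of Statistics. 2015;42(2):329-35.
15. Branciard C, Rosset D, Gisin N, Pironio S. Bilocal versus nonbilocal correlations in entanglement-swapping experiments. Physical Review A. 2012;85:032119.
16. Poderini D, Nery R, Moreno G, Zamora S, Lauand P, Chaves R. Observational-interventional Bell inequalities. arXiv:2404.05015; 2024.
17. Evans RJ. Latent-free equivalent mDAGs. arXiv:2209.06534; 2023.
18. Robins J. A new approach to causal inference in mortality studies with a sustained exposure period. Mathematical Modelling. 1986;7:1393-512.
19. Richardson TS, Robins JM. Single world intervention graphs (SWIGs). Center for Statistics and the Social Sciences, University of Washington, Working Paper 128; 2013.
20. Pearl J. Causality: Models, Reasoning, and Inference. 2nd ed. Cambridge University Press; 2009.
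21. Zhao Q. On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048; 2025.
22. Shpitser I. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. Cognitive Science. 2013;37(6):1011-35.
23. Shpitser I, Tchetgen Tchetgen E. Causal inference with a graphical hierarchy of interventions. Annals of Statistics. 2016;44(6):2433-66.
24. Stensrud MJ, Hernán MA, Tchetgen Tchetgen EJ, Robins JM, Didelez V, Young JG. A generalized theory of separable effects in competing event settings. Lifetime Data Analysis. 2021;27:588-631.
25. Vorob'ev NN. Consistent families of measures and their extensions. Theory of Probability and Its Applications. 1962;7(2):147-63.

# SUPPLEMENTARY MATERIAL

## A. Two lemmas

A law of $F_D$ *fits* $P$ if it satisfies Assumption 1 and $F_D(x)$ has the $D$-margin of $P_x$ for every $x$. Under Assumption 2, a product of fitting laws for the districts of $D$ fits $P$. The first lemma uses the conditionally independent gluing of Vorob'ev [25].

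> **Lemma 1.** *Let $Q$ satisfy Assumption 1 and generate $P$. Let $D'$ and $U$ be disjoint, and suppose that $\mathrm{pa}(D')\subseteq J\subseteq\mathrm{pa}(w)$ for all $w\in U$. Every fitting law of $F_{D'}$ extends to a fitting law of $F_{D'\cup U}$ such that, given $F_{D'}$,*
>
> *(i) the slices $\{F_U(x):x_J=\zeta\}$, $\zeta\in\Omega_J$, are independent, and*
>
> *(ii) $F_U(x)$ has law $P_x\{V_U\mid V_{D'}=F_{D'}(x)\}$.*
>
> *If $\mathrm{pa}(w)=J$ for all $w\in U$, the conclusion holds for any $P$ satisfying Assumption 4, without reference to $Q$.*

*Proof.* Since $J\subseteq\mathrm{pa}(w)$, different slices contain different counterfactual variables. Since $\mathrm{pa}(D')\subseteq J$, the value $F_{D'}(x)$ depends only on $\zeta=x_J$. Draw the slices independently, each from its conditional law under $Q$ given $F_{D'}(\zeta)$. These conditional laws are almost surely defined because the law of $F_{D'}$ fits. This gives (i) and (ii), and (ii) shows that the extension fits. In the last case each slice is a single vector $F_U(x)$, which can be drawn directly from the law in (ii). ∎

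> **Lemma 2.** *Suppose that Assumption 1 holds and $J_0\not\subseteq\mathrm{pa}(w)$ for every $w\in K$. Form a cube of assignments by choosing two levels for each member of $J_0$ and fixing all other assignments. For any binary functions $g_w$,*
> $$\bigoplus_{x\in\text{cube}}\ \bigoplus_{w\in K}g_w\{F_w(x)\}=0.$$

*Proof.* For each $w$, the terms cancel in pairs along a coordinate in $J_0\setminus\mathrm{pa}(w)$. ∎

We use three further conventions. First, two levels of each variable are named $0$ and $1$, and $[x_j]$ is the indicator of $x_j=1$. Second, for each $w\in R\setminus\{Y\}$ we fix a child $c(w)\in R$. These edges form a tree directed toward $Y$.

Third, *even noise* on a connected set $K$ is a binary vector $(\xi_w)_{w\in K}$ that is uniform subject to $\bigoplus_w\xi_w=0$. Every proper subvector consists of independent fair bits. Assumption 2 holds in any world where the variables in $K$ equal even noise plus constants and all other variables are constant. Indeed, if $S$ and $T$ are apart, then either $S\cup T$ omits a member of $K$, or $K$ lies entirely in one of the two sets.

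## B. Proof of Theorem 1

### B.1 Finding the bridges

For a connected set $K$, write $j\Rightarrow j'$ if some $n\in K$ has $j\notin\mathrm{pa}(n)$ and $j'\in\mathrm{pa}(n)$. Let $J(K)$ be the set of vertices reachable from $A$ through this relation, including $A$.

> **Lemma 3.** *The set $U=\{w\in K:J(K)\subseteq\mathrm{pa}(w)\}$ is a cap of $K$ if it is nonempty, and $K$ is a bridge if it is empty.*

*Proof.* A vertex $n\in K\setminus U$ lacks a parent in $J(K)$, so $\mathrm{pa}(n)\subseteq J(K)$. This proves the first claim. Conversely, let $U'$ be a cap, and put $J'=\{A\}\cup\mathrm{pa}(K\setminus U')$. A vertex of $K$ that lacks a parent in $J'$ lies outside $U'$, so all its parents lie in $J'$. Hence $J'$ is closed under $\Rightarrow$. It follows that $J(K)\subseteq J'$ and $U'\subseteq U$. ∎

Run step 3 of Section 4, and call the final bridges *cores*. Distinct cores are apart. Only children of $A$ are deleted, so every other vertex of $\mathcal V\setminus\{A\}$ lies in a core.

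If a bridge $K$ lies in a connected set with cap $U$, then $K\cap U$ is empty, since otherwise it would be a cap of $K$. Thus every bridge lies in a core, and it suffices to check the cores. Lemma 3 finds each cap by a reachability computation, and there are at most $|\mathcal V|$ deletions. This proves part (c).

### B.2 Proof of part (a)

Let $Q$ be an FFRCISTG law generating $P$. For an assignment $z$ of the variables other than $A$, write $x^a=(a,z)$. For each set $D$ that arises in the deletion procedure, let $C(D)$ be the union of its cores. We construct a fitting law of $F_D$ with two properties:

1. The response functions of distinct cores are mutually independent.
2. For every $z$, given $F_{C(D)}$, the vectors $F_D(x^0)$ and $F_D(x^1)$ are independent, with respective laws $P_{x^a}\{V_D\mid V_{C(D)}=F_{C(D)}(x^a)\}$.

The empty set requires nothing. For a core, use the margin of $Q$. For a disconnected set, use the product over its districts. Property 2 is preserved because each $P_x$ factorizes over those districts.

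If a cap $U$ is deleted from $D$, apply Lemma 1 with $D'=D\setminus U$ and $J=\{A\}\cup\mathrm{pa}(D')$. Because $A\in J$, the worlds $x^0$ and $x^1$ belong to different slices. As $C(D)=C(D')$, the conditional law in property 2 is

$$\prod_{a=0}^1P_{x^a}(V_{D'}\mid V_{C(D)})\,P_{x^a}(V_U\mid V_{D'})=\prod_{a=0}^1P_{x^a}(V_D\mid V_{C(D)}).$$

This completes the construction. Adding $F_A$ independently gives a law $Q'$ that fits $P$ and is therefore an FFRCISTG law.

Suppose that a core $K$ touches a district $D$ of $R$. Either $D\subseteq K$, or some vertex of $D\setminus K$ is adjacent to $K$. Such a vertex lies in no core, so it is a child of $A$. Consequently, if $D$ contains children of $A$, then $K$ touches one of them. If $D$ contains none, then $D\subseteq K$.

Let $C_1$ be the union of the cores that touch a 1-child, and let $C_0$ be the union of the remaining cores. Let $T$ be the union of the districts of $R$ that contain a 1-child, together with those that contain no child of $A$ and lie in $C_1$. Put $S=R\setminus T$. By hypothesis, $C_1$ touches no 0-child. The previous paragraph then shows that $S\cup C_0$ and $T\cup C_1$ are apart.

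By Assumption 2, under each $P_x$ the conditional law of $V_S$ given all cores depends only on $V_{C_0}$, and that of $V_T$ depends only on $V_{C_1}$. Properties 2 and 1 now give

$$\begin{aligned}
Q'(V_R^*=z_R)&=Q'\{F_S(x^0)=z_S,\ F_T(x^1)=z_T\}\\
&=E_{Q'}\Big[P_{x^0}\{z_S\mid F_{C_0}(x^0)\}\,P_{x^1}\{z_T\mid F_{C_1}(x^1)\}\Big]\\
&=P_{x^0}(V_S=z_S)\,P_{x^1}(V_T=z_T).
\end{aligned}$$

Factorizing over districts and summing over $z_R$ gives Formula 1. ∎

### B.3 Proof of part (b)

Let the bridge $K$ touch a 0-child $u$ and a 1-child $v$.

**Step 1: a chain of assignments.** By Lemma 3, $J(K)$ is contained in no $\mathrm{pa}(w)$ with $w\in K$. Let $J_0$ be a minimal subset of $J(K)$ with this property. It is nonempty. Choose a shortest chain

$$A=j_0\Rightarrow j_1\Rightarrow\cdots\Rightarrow j_r\in J_0,$$

where $r=0$ is allowed. For $1\le t\le r$, choose $n_t\in K$ with $j_{t-1}\notin\mathrm{pa}(n_t)$ and $j_t\in\mathrm{pa}(n_t)$.

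Because the chain is shortest, the $j_t$ are distinct and only $j_r$ lies in $J_0$. The $n_t$ are also distinct, since $n_t=n_{t'}$ with $t<t'$ would give the shortcut $j_{t-1}\Rightarrow j_{t'}$. By the minimality of $J_0$, some $n^*\in K$ has $J_0\setminus\{j_r\}\subseteq\mathrm{pa}(n^*)$.

**Step 2: the counterfactual law.** Code 32 levels of each $w\ne A$ by five bits, and write

$$F_w(x)=(\sigma_w,\tau_w,\gamma_w,\lambda_w,\rho_w)(x).$$

Other levels never occur naturally and act like the all-zero level when assigned. Only coded assignments are used below. Let $x_w^\sigma$ and $x_w^\rho$ be the first and last bits of the assigned level, and put $x_A^\sigma=x_A$ and $\pi(x)=\prod_{j\in J_0\setminus\{j_r\}}x_j^\sigma$.

Take independent fair bits $s_0,\ldots,s_r$ and independent even noise $\xi$ on $K$. Define

$$\begin{aligned}
\sigma_w&=1&&\text{for all }w\ne A,\\
\tau_u&=(1-x_A)s_0,\qquad\tau_v=x_As_0,\\
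\gamma_{n_t}&=s_t\oplus x^\sigma_{j_t}s_{t-1}&&\text{for }1\le t\le r,\\
\lambda_w&=\xi_w\oplus 1\{w=n^*\}\,\pi(x)s_r&&\text{for }w\in K,\\
\rho_w&=\tau_w\oplus\bigoplus_{w':\,c(w')=w}x^\rho_{w'}&&\text{for }w\in R.
\end{aligned}$$

All unspecified bits are zero. Step 1 ensures Assumption 1.

To verify Assumption 2, fix $x$. One of $\tau_u,\tau_v$ is $s_0$ and the other is zero. The bits $s_0,\gamma_{n_1},\ldots,\gamma_{n_r}$ are independent and fair, because they are an invertible triangular transformation of $s_0,\ldots,s_r$. On any proper subset of $K$, the $\lambda_w$ are fair, mutually independent, and independent of these bits. Each $\rho_w$ is a function of $\tau_w$.

Now let $S$ and $T$ be apart. If $K\not\subseteq S\cup T$, the variables in $S\cup T$ are mutually independent. Otherwise, connectedness gives $K\subseteq S$, say. Then $T$ contains neither $u$, nor $v$, nor any member of $K$, so $F_T(x)$ is constant. Thus the law is an FFRCISTG law. Let $P$ be its experimental law.

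**Step 3: what the experiments force.** Define functions of the natural values in a single world by

$$h_0(x)=\tau_u(x)\oplus\tau_v(x),\qquad h_t(x)=\gamma_{n_t}(x)\oplus x^\sigma_{j_t}h_{t-1}(x).$$

In Step 2, $h_t(x)=s_t$. Therefore each $P_x$ gives probability one to

$$\bigoplus_{w\in K}\lambda_w(x)=\pi(x)h_r(x).\tag{B1}$$

It also gives probability one to coded levels, to $\sigma_w=1$, to the equations for $\rho_w$, and to the vanishing of every $\tau_w$ that is identically zero in that world.

Let $Q'$ be any law that satisfies Assumption 1 and generates $P$. There are finitely many worlds, so almost surely under $Q'$ these relations hold in all worlds at once. Write $x^{(j)}$ for $x$ with the bit $x_j^\sigma$ reversed. We claim that, for $t=r,\ldots,0$,

$$h_t(x)=h_t\big(x^{(j_t)}\big)\quad\text{if }x_j^\sigma=1\text{ for all }j\in\big(J_0\cup\{j_{t+1},\ldots,j_r\}\big)\setminus\{j_t\}.\tag{B2}$$

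For $t=r$, sum (B1) over the cube obtained by varying the first bits in $J_0$. The left side vanishes by Lemma 2. Only two corners have $\pi=1$, which gives (B2).

Suppose that (B2) holds for some $t\ge1$. Let $x$ have first bit 1 throughout $H=J_0\cup\{j_t,\ldots,j_r\}$. Substituting the definition of $h_t$ in (B2) gives

$$h_{t-1}(x)=\gamma_{n_t}(x)\oplus\gamma_{n_t}\big(x^{(j_t)}\big).$$

Since $j_{t-1}\notin H$, this equation also holds at $x^{(j_{t-1})}$. Its right side is the same there, because $j_{t-1}\notin\mathrm{pa}(n_t)$. This proves (B2) for $t-1$.

At $t=0$, using $\tau_u(1,z)=\tau_v(0,z)=0$, we obtain

$$\tau_u(0,z)=\tau_v(1,z)\quad\text{whenever all first bits of }z\text{ equal }1.\tag{B3}$$

**Step 4: comparison with Formula 1.** Let $z$ assign $V_R^*$ to $R$ and any level with first bit 1 to each bystander. All first bits of $z$ equal 1. Adding the equations for $\rho_w$ along the tree $c$ shows that the last bit of $Y^*$ is $\tau_u(0,z)\oplus\tau_v(1,z)$, which is zero by (B3). If $B$ is the set of coded outcome levels with last bit 1, then $Q'(Y^*\in B)=0$.

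On the other hand, $\psi$ is the law of $Y^*$ when the districts of $R$ receive independent copies of their response functions from Step 2. The vertices $u$ and $v$ lie in different districts, because no district is recanting. The last bit of $Y^*$ is then the sum modulo 2 of two independent copies of $s_0$, so $\psi(B)=1/2$. ∎

### B.4 Strictly positive laws

The laws that satisfy Assumption 1 and $\Pr(Y^*\in B)=\psi(B)$ form a compact set. Their experimental laws therefore form a closed set, which excludes the law $P$ above. Independently for each variable, replace its response function with probability $\varepsilon$ by a uniformly chosen constant. This preserves Assumptions 1 and 2 and makes every $P_x$ strictly positive. For small $\varepsilon>0$, the experimental law remains outside the closed set.

## C. Proof of Theorem 2

### C.1 The path gives a refutation

Let $i\in\mathrm{pa}(u)\setminus\mathrm{pa}(w)$, and let $x,x'$ differ only at $i$. For the dichotomized variables, put $\Delta=F_u(x)\oplus F_u(x')$ and $\eta=F_v(x')$. Under Assumption 3, $\Delta\perp\!\!\!\perp\eta$, so

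$$\Pr(\Delta\ne\eta)\ge\min\{\Pr(\eta=0),\Pr(\eta=1)\}.$$

Since $F_w(x)=F_w(x')$, the event $\Delta\ne\eta$ implies $F_u(x)\ne F_w(x)$ or $F_u(x')\ne F_w(x')\oplus F_v(x')$. This proves Formula 2.

For independent fair bits $s$ and $s'$, set $F_w=s$, $F_v=s'$, and $F_u(x)=s\oplus[x_i]s'$, with all other variables constant. The only nonconstant variables that are apart are $u$ and $v$, and they are independent in each world. Hence this is an FFRCISTG law. For $x_i=0$ and $x_i'=1$, the two sides of Formula 2 are $0$ and $1/2$.

### C.2 Without the path there is no refutation

Let $Q$ be an FFRCISTG law generating $P$. We show by induction on $|D|$ that every $D\subseteq\mathcal V$ has a fitting law satisfying Assumption 3. For disconnected $D$, take the product over its districts.

Let $D$ be connected, and let $N[u]$ consist of $u$ and its neighbors in $D$. The absence of the path implies that, for adjacent $u$ and $w$,

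$$N[w]\not\subseteq N[u]\quad\Longrightarrow\quad\mathrm{pa}(u)\subseteq\mathrm{pa}(w).\tag{C1}$$

**Case 1: the set $U=\{w:N[w]=D\}$ is nonempty.** Put $D'=D\setminus U$. By (C1), $\mathrm{pa}(D')\subseteq\mathrm{pa}(w)$ for every $w\in U$. Extend the inductive law of $F_{D'}$ by Lemma 1, with $J=\mathrm{pa}(D')$. Two nonempty subsets of $D$ that are apart both lie in $D'$, so Assumption 3 is preserved.

**Case 2: no vertex has $N[w]=D$.** We first show that $U=\{w\in D:\mathrm{pa}(w)=\mathrm{pa}(D)\}$ is nonempty.

Call $w$ *maximal* if $N[w]$ is maximal under inclusion. For maximal $w$, choose a path $w\leftrightarrow y\leftrightarrow v$ with $v\notin N[w]$. Maximality gives $N[w]\not\subseteq N[y]$, so $\mathrm{pa}(y)\subseteq\mathrm{pa}(w)$. Let $u$ be any neighbor of $w$. If $N[w]\not\subseteq N[u]$, then $\mathrm{pa}(u)\subseteq\mathrm{pa}(w)$. Otherwise $N[u]=N[w]$, so $u$ is adjacent to $y$ but not to $v$, and $\mathrm{pa}(u)\subseteq\mathrm{pa}(y)\subseteq\mathrm{pa}(w)$. Thus $\mathrm{pa}(N[w])=\mathrm{pa}(w)$ for every maximal $w$.

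For each $u$, choose a maximal $\bar u$ with $N[u]\subseteq N[\bar u]$. Then $\mathrm{pa}(u)\subseteq\mathrm{pa}(\bar u)$. If $u$ and $v$ are adjacent, then $v\in N[\bar u]$, so $\bar u\in N[v]\subseteq N[\bar v]$, and hence $\mathrm{pa}(\bar u)=\mathrm{pa}(\bar v)$. By connectedness, $\mathrm{pa}(\bar u)$ is the same for all $u$. It equals $\mathrm{pa}(D)$, so $U$ is nonempty.

Put $D'=D\setminus U$, and extend the inductive law of $F_{D'}$ by Lemma 1, with $J=\mathrm{pa}(D)$. If $u\in D'$ is adjacent to $w\in U$, then $\mathrm{pa}(w)\not\subseteq\mathrm{pa}(u)$, so (C1) gives $N[u]\subseteq N[w]$. Repeating this along paths shows that $N[u']\subseteq N[w]$ for every $u'$ in the district of $D'$ containing $u$.

Let $S,T\subseteq D$ be apart. Let $C_S$ be the union of the districts of $D'$ adjacent to $S\cap U$, define $C_T$ similarly, and let $C_*$ be the rest of $D'$. By the previous paragraph, $C_S$ is apart from $T$ and $C_T$ is apart from $S$. Therefore

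$$S'=(S\cap U)\cup C_S,\qquad T'=(T\cap U)\cup C_T,\qquad C_*$$

are pairwise apart, with $S\subseteq S'\cup C_*$ and $T\subseteq T'\cup C_*$. Assumption 2 gives

$$P_x(V_{S\cap U},V_{T\cap U}\mid V_{D'})=P_x(V_{S\cap U}\mid V_{C_S})\,P_x(V_{T\cap U}\mid V_{C_T}).$$

Each slice is a single vector $F_U(x)$, and the slices are conditionally independent. By induction, $F_{C_S}$, $F_{C_T}$, and $F_{C_*}$ are mutually independent. Hence $F_{S'}$, $F_{T'}$, and $F_{C_*}$ are mutually independent. Induction also gives $F_{S\cap C_*}\perp\!\!\!\perp F_{T\cap C_*}$, and so $F_S\perp\!\!\!\perp F_T$. ∎

## D. Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Suppose that every nonempty connected set has a member whose parents include those of the whole set. Let $P$ satisfy Assumptions 2 and 4. We construct a fitting law for each $D$ by induction. For disconnected $D$, take a product. For connected $D$, choose $w\in D$ with $\mathrm{pa}(w)=\mathrm{pa}(D)$, and apply the last assertion of Lemma 1 with $U=\{w\}$. Thus $P$ is generated by a law satisfying Assumption 1.

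Conversely, suppose that $K$ has no such member. Place even noise on $K$ and make all other variables constant. Add $\prod_{j\in\mathrm{pa}(K)}[x_j]$ modulo 2 to the last member of $K$ in time. This respects the time order and satisfies Assumption 2. Assumption 4 also holds, because a margin depends on $x$ only if it includes all of $K$, and then only through $x_{\mathrm{pa}(K)}$.

The parity of $K$ is almost surely $\prod_{j\in\mathrm{pa}(K)}[x_j]$, which sums to 1 over the binary cube on $\mathrm{pa}(K)$. By Lemma 2, no law satisfying Assumption 1 generates these experiments. ∎

### D.2 Proof of Theorem 4

**Part (a).** Suppose that no district of $\mathcal V$ contains children of both components. For each district $D$, let $a_D$ be the assigned value of the component that has children in $D$, choosing either component if neither does. Given a law in the dismissible model, define

$$F_D'(a_Y,a_M,z)=F_D(a_D,a_D,z),$$

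using independent copies for different districts. This law satisfies isolation. By Assumption 4 for $G^{\mathrm{sep}}$, each district has its original law in every world. By Assumption 2, the whole experimental law is unchanged.

Conversely, let a district $K$ contain a child $u$ of $A_M$ and a child of $A_Y$. Place even noise on $K$, add $a_Ya_M$ modulo 2 to $u$, and make all other variables constant. As in D.1, this law belongs to the dismissible model. The parity $\Sigma$ of $K$ equals $a_Ya_M$ in every arm.

Under isolation, no variable has both components as parents. By Lemma 2, the four values of any parity $\Sigma$ then sum to zero modulo 2 for each individual. At least one of them must differ from $a_Ya_M$, which proves Formula 3. The constructed law violates that inequality.

**Part (b).** If no district of $R$ contains children of both components, Assumptions 2 and 4 show that the probability of $V_R=z$ in arm $(a_Y,a_M)$ is

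$$\prod_{D\text{ a district of }R}P_{(a_D,a_D,z)}(V_D=z_D).$$

This involves only experiments with $A_Y=A_M$.

Otherwise, let a district $K$ of $R$ contain a child $u$ of $A_M$ and a child $v$ of $A_Y$. Take even noise $\xi$ on $K$, put $\xi_w=0$ outside $K$, and make the bystanders constant. Define a first law by

$$F_w(x)=\xi_w\oplus\bigoplus_{w':\,c(w')=w}[x_{w'}],\qquad w\in R.$$

Obtain a second law by adding $a_M$ to $F_u$ and $a_Y$ to $F_v$, modulo 2. Both laws satisfy isolation and Assumption 2. They agree in every experiment with $a_Y=a_M$, because reversing two coordinates preserves the law of even noise. However, $Y(a_Y,a_M)=0$ under the first law, whereas $Y(a_Y,a_M)=a_Y\oplus a_M$ under the second. Their SIEs therefore differ.

Finally, if there are no bystanders, the districts in parts (a) and (b) that contain children of the exposure are the same. This gives the last assertion. ∎
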